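\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SL}{S_{\rm Lag}}
\newcommand{\SN}{S_{\rm NE}}
\newcommand{\XL}{X_{\rm Lag}}
\newcommand{\XN}{X_{\rm NE}}
\newenvironment{proof}{\noindent{\bf Proof}.}{\hfill$\Box$\medskip}

\title{Second-Order Characterizations of Stable Generalized Nash Equilibria under Conic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
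We consider generalized Nash equilibrium problems with $C^2$, possibly nonconvex data and canonically perturbed conic constraints. We ask when the local equilibria themselves, and not only the solutions of the players' KKT systems, are stable. For arbitrary closed convex cones, under the basic constraint qualification, the local equilibria admit a continuous selection if and only if the KKT strategy profiles are locally unique and continuous and every player satisfies a second-order necessary condition almost everywhere nearby. For semialgebraic cones, the same reduction holds for the Aubin property of equilibrium--multiplier pairs. For equality, inequality, second-order cone and semidefinite constraints, we obtain an explicit necessary and sufficient condition for the Lipschitz stability of these pairs. It rests on an exact description of the differences of two points in the semidefinite complementarity set, and of the limits of such differences. This description also extends the classical P-matrix theorem. The semidefinite linear complementarity problem for a linear map $L$ is uniquely solvable for all data if and only if $XL(X)$ is never similar to a nonpositive diagonal matrix for $X\ne0$. Its solution map is single-valued and Lipschitz continuous if and only if $XL(X)$ has an eigenvalue outside $(-\infty,0]$ for every $X\neq0$.

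\vskip 6pt\noindent\textbf{Key words}: generalized Nash equilibrium problems, Aubin property, Lipschitz continuous single-valued localization, second-order conditions, semidefinite complementarity, paratingent cone, P-matrices.

\vskip 6pt\noindent\textbf{AMS subject classification}: 90C31, 90C33, 49J53, 91A10
\end{abstract}

\section{Introduction}

Consider a generalized Nash equilibrium problem (GNEP) with $N$ players. Player $\nu$ chooses $x^\nu\in\R^{n_\nu}$, the choices of the others are collected in $x^{-\nu}$, and $x=(x^\nu,x^{-\nu})\in\R^n$. Under the canonical perturbation $p=(v,u)$, player $\nu$ solves
\begin{equation}\label{game}
\textbf{P}_\nu(x^{-\nu},p)\qquad
\min_{x^\nu\in\R^{n_\nu}}\ \theta_\nu(x^\nu,x^{-\nu})-\ip{v^\nu}{x^\nu}
\quad{\rm s.t.}\quad g_\nu(x^\nu,x^{-\nu})-u^\nu\in K_\nu .
\end{equation}
Throughout the paper, $\theta_\nu$ and $g_\nu$ are twice continuously differentiable, and $K_\nu$ is a closed convex cone in a Euclidean space ${\cal Y}_\nu$. All restrictions on a player are written in this conic form. We put $K=\prod_\nu K_\nu$, ${\cal Y}=\prod_\nu{\cal Y}_\nu$ and
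$$
l_\nu(x,y^\nu)=\theta_\nu(x)+\ip{y^\nu}{g_\nu(x)},\qquad
\textbf{l}(x,y)=\big(\nabla_{x^\nu}l_\nu(x,y^\nu)\big)_{\nu=1}^N,\qquad
\textbf{g}(x)=\big(g_\nu(x)\big)_{\nu=1}^N .
$$
A point $x$ is a local generalized Nash equilibrium (local GNE) if each $x^\nu$ is a local minimizer of $\textbf{P}_\nu(x^{-\nu},p)$. A solution of the players' joint KKT system is a Lagrangian generalized Nash equilibrium (LGNE), a notion due to Rockafellar (2024) \cite{Rock24}. We use four solution mappings:
$$
\begin{array}{ll}
\SL(p)=\{(x,y):\textbf{l}(x,y)=v,\ y\in N_K(\textbf{g}(x)-u)\},&
\XL(p)=\{x:(x,y)\in\SL(p)\mbox{ for some }y\},\\[4pt]
\SN(p)=\{(x,y)\in\SL(p):x\mbox{ is a local GNE}\},&
\XN(p)=\{x:x\mbox{ is a local GNE}\}.
\end{array}
$$

For one player, Lipschitz stability is well understood. At a local minimizer, it is equivalent to constraint nondegeneracy together with the strong second-order sufficient condition (SSOSC). See Robinson (1980) \cite{Rob80} and Dontchev and Rockafellar (1996) \cite{DR96} for nonlinear programs, Bonnans and Ram\'irez (2005) \cite{BR05} for second-order cone programs, and Sun (2006) \cite{Sun06} for semidefinite programs. Two new difficulties arise in games. First, the Jacobian of $\textbf{l}(\cdot,y)$ is not symmetric, and stability does not force its quadratic form to be positive. Second, an LGNE can be Lipschitz stable while the equilibrium it represents disappears (Example \ref{ex:N}).

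For games, Diao, Dai and Zhang \cite{DDZ} characterized strong regularity of the KKT system of classical Nash problems with equality and inequality constraints. Tang and Zhang (2026) \cite{TZ} characterized the Aubin property and isolated calmness of $\SL$ for general cones by generalized derivatives of normal cone mappings, and made the conditions explicit for equalities and inequalities. As the main open question they name the passage from LGNEs to the equilibria themselves. They also ask for weaker second-order conditions on the individual players.

Exact tests for strong regularity of nonsymmetric semidefinite systems are known. Pang, Sun and Sun (2003) \cite{PSS} use limiting Jacobians and a topological index. Ma and Sun \cite{MaSun} proved that the Aubin property implies strong regularity over $C^2$-cone reducible sets, so the coderivative formula of Ding, Sun and Ye (2014) \cite{DSY} gives another test. Both tests range over auxiliary orthogonal bases and weight matrices, and both concern only the KKT system. For semidefinite linear complementarity problems, Gowda and Song (2000) \cite{GS00} showed that the commutative analogue of the P-matrix property does not imply unique solvability. They characterized the latter by adding a commutation condition on all pairs of solutions. Stronger P-type properties and Lipschitz continuity were studied in \cite{GSz06,BPSV,MC12}.

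This paper makes three contributions.
\begin{itemize}
\item[(i)] We reduce the stability of local GNEs exactly to that of LGNEs together with a second-order condition (N) on each player. This is done for continuous selections and localizations, with arbitrary cones and possibly nonunique multipliers under the basic constraint qualification (Theorem \ref{th:cont}). It is also done for the Aubin property of $\SN$, with semialgebraic cones (Theorem \ref{th:aubin}).
\item[(ii)] For semidefinite and second-order cones we compute all secants of ${\rm gph}\,N_K$ and its paratingent cones. This gives an eigenvalue condition (P) such that $\SN$ is Lipschitz stable if and only if (P) and (N) hold (Theorem \ref{th:main}). Stability under all $C^2$ parameterizations is equivalent to (P) together with the SSOSC for each player (Theorem \ref{th:robust}).
\item[(iii)] We extend the P-matrix theorem of \cite{STW,FP} to linear-quadratic games over these cones and to semidefinite linear complementarity problems (Theorem \ref{th:LQ} and Corollary \ref{cor:LCP}).
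\end{itemize}

Section 2 treats general cones. Section 3 is devoted to semidefinite and second-order cone constraints. Section 4 deals with linear-quadratic and classical Nash problems, and Section 5 concludes.

\section{Stability of generalized Nash equilibria}

A mapping $S$ has the \emph{Aubin property} at $0$ for $\bar a$ if $\bar a\in S(0)$ and there are $\kappa>0$ and neighborhoods $W$ of $0$ and $U$ of $\bar a$ with $S(p)\cap U\subset S(p')+\kappa\|p-p'\|\textbf{B}$ for all $p,p'\in W$. It has a \emph{continuous (Lipschitz continuous) single-valued localization} there if $\bar a\in S(0)$ and, for some such neighborhoods, $p\mapsto S(p)\cap U$ is a continuous (Lipschitz continuous) function on $W$.

Let $\Pi$ be the metric projection onto $K$, and define
\begin{equation}\label{Psi}
\Psi(x,z)=\big(\textbf{l}(x,z-\Pi(z)),\ \textbf{g}(x)-\Pi(z)\big).
\end{equation}
This is a locally Lipschitz map of $\R^n\times{\cal Y}$ into itself. The formulas $p=\Psi(x,z)$ and $y=z-\Pi(z)$ give a locally bi-Lipschitz parameterization of ${\rm gph}\,\SL$, with inverse $z=\textbf{g}(x)-u+y$.

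Fix $(\bar x,\bar y)\in\SL(0)$ and put $\bar z=\textbf{g}(\bar x)+\bar y$. Let $\Lambda=\prod_\nu\Lambda_\nu$ be the convex set of all multipliers at $\bar x$, and let $\Xi=\{\bar x\}\times(\textbf{g}(\bar x)+\Lambda)$. The basic constraint qualification is
\begin{equation}\label{CQ}
y^\nu\in N_{K_\nu}(g_\nu(\bar x)),\quad {\rm D}_{x^\nu}g_\nu(\bar x)^*y^\nu=0\ \Longrightarrow\ y^\nu=0,\qquad\nu=1,\ldots,N.
\end{equation}
We use its standard consequences \cite{BS00}. The set $\Lambda$ is compact. As $(x^{-\nu},u^\nu)\to(\bar x^{-\nu},0)$, player $\nu$ has feasible points tending to $\bar x^\nu$. Nearby local minimizers of nearby problems have multipliers, and the multipliers of nearby KKT points approach $\Lambda_\nu$. In particular, ${\rm gph}\,\XN\subset{\rm gph}\,\XL$ near $(0,\bar x)$. Note also that if $\bar y$ is isolated in $\Lambda$, then $\Lambda=\{\bar y\}$ and (\ref{CQ}) holds, because a vector violating (\ref{CQ}) could be added to $\bar y^\nu$.

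\subsection{When LGNEs are equilibria}

At a point $(x,z)$ where $\Pi$ is differentiable, put $y=z-\Pi(z)$ and
$$
H_\nu=\nabla^2_{x^\nu x^\nu}l_\nu(x,y^\nu),\qquad A_\nu={\rm D}_{x^\nu}g_\nu(x),\qquad V_\nu={\rm D}\Pi_{K_\nu}(z^\nu).
$$
The operator $V_\nu$ is self-adjoint, with eigenvalues in $[0,1]$.

\begin{definition}
Condition {\rm (N)} holds if, for almost every $(x,z)$ in some neighborhood of $\Xi$ and every $\nu$ for which $[A_\nu,-V_\nu]$ is onto,
\begin{equation}\label{N}
A_\nu d=V_\nu e\ \Longrightarrow\ \ip{d}{H_\nu d}+\ip{V_\nu e}{e-V_\nu e}\ge0 .
\end{equation}
\end{definition}

For equalities and inequalities, (N) says that $H_\nu$ is positive semidefinite on the tangent space of the active constraints, at nearby strictly complementary points with independent active gradients. Where $\Pi$ is $C^1$ and $[A_\nu,-V_\nu]$ is onto, the kernel of this operator varies continuously. Hence
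\begin{equation}\label{closed}
\mbox{(\ref{N}) holds at such a point whenever it holds along a sequence converging to it.}
\end{equation}

The first lemma is a known consequence of Brouwer's theorem \cite{Halkin}.

\begin{lemma}\label{lem:curve}
Let $\Phi$ be a map between Euclidean spaces that is continuous near $\zeta$ and differentiable at $\zeta$, with ${\rm D}\Phi(\zeta)$ onto. For every $b$ there are points $\zeta_\tau=\zeta+\tau b+o(\tau)$, $\tau\downarrow0$, with $\Phi(\zeta_\tau)=\Phi(\zeta)+\tau{\rm D}\Phi(\zeta)b$.
\end{lemma}
\begin{proof}
Let $R$ be a right inverse of ${\rm D}\Phi(\zeta)$ and let $\varepsilon>0$. For small $\tau$, the map
$q\mapsto q+\Phi(\zeta)+\tau{\rm D}\Phi(\zeta)b-\Phi(\zeta+\tau b+Rq)$
sends $\varepsilon\tau\textbf{B}$ into itself, so it has a fixed point.
\end{proof}

The next proposition is a parametric relative of the second-order tests for variational convexity in \cite{Rock19,KMP}, and it uses the same idea of proximal regularization. We need it for arbitrary cones and uniformly in the rivals' strategies.

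\begin{proposition}\label{prop:N}
Suppose that (\ref{CQ}) holds. Then the graphs of $\XN$ and $\XL$ coincide near $(0,\bar x)$ if and only if {\rm (N)} holds.
\end{proposition}
\begin{proof}
Fix a player and drop the index $\nu$. Write $\xi=x^\nu$ and $t=x^{-\nu}$, and assume $\bar x=0$.

\emph{Necessity.} Let $(x,z)$ be near $\Xi$, so that $\xi$ is a local minimizer for the corresponding $(v,u)$. Suppose that $[A,-V]$ is onto and $Ad=Ve$. Lemma \ref{lem:curve} gives $(\xi_\tau,z_\tau)=(\xi,z)+\tau(d,e)+o(\tau)$ with $g(\xi_\tau,t)-u=\Pi(z_\tau)$. Thus $\xi_\tau$ is feasible. Put $s=\Pi(z)$, $s_\tau=\Pi(z_\tau)$ and $y_\tau=z_\tau-s_\tau$.

The function $\frac12{\rm dist}^2(\cdot,K)$ has gradient $I-\Pi$. Its second-order expansion at $z$ reads
$$
\tfrac12\|y_\tau\|^2=\tfrac12\|y\|^2+\ip{y}{z_\tau-z}+\tfrac12\tau^2\ip{e}{e-Ve}+o(\tau^2).
$$
The left side equals $\frac12\|y\|^2+\ip{y}{y_\tau-y}+\frac12\tau^2\|e-Ve\|^2+o(\tau^2)$. Therefore
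$-\ip{y}{s_\tau-s}=\frac12\tau^2\ip{Ve}{e-Ve}+o(\tau^2)$.
Since $\nabla_\xi l(\xi,t,y)=v$, local minimality gives
\begin{align*}
0&\le\theta(\xi_\tau,t)-\theta(\xi,t)-\ip{v}{\xi_\tau-\xi}\\
&=l(\xi_\tau,t,y)-l(\xi,t,y)-\ip{v}{\xi_\tau-\xi}-\ip{y}{s_\tau-s}\\
&=\tfrac12\tau^2\big(\ip{d}{Hd}+\ip{Ve}{e-Ve}\big)+o(\tau^2).
\end{align*}
This proves (\ref{N}).

\emph{Sufficiency.} Choose $\delta,r>0$ such that $\nabla^2_{\xi\xi}l+rI\succeq I$ whenever $\|\xi\|$, $\|t\|$ and ${\rm dist}(y,\Lambda)$ are at most $\delta$. For $\|t\|\le\delta$ consider
\begin{equation}\label{reg}
\min_\xi\ \phi(\xi):=\theta(\xi,t)+\tfrac r2\|\xi\|^2-\ip{a}{\xi}
\quad{\rm s.t.}\quad g(\xi,t)-u\in K,\quad\|\xi\|\le\delta .
\end{equation}
Call $(\xi,y)$ \emph{admissible} if
$$
\nabla_\xi l(\xi,t,y)+r\xi=a,\quad y\in N_K(g(\xi,t)-u),\quad\|\xi\|\le\delta,\quad{\rm dist}(y,\Lambda)\le\delta .
$$
For such a pair, strong convexity of the Lagrangian gives
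\begin{equation}\label{growth}
\phi(\xi')\ge\phi(\xi)+\tfrac12\|\xi'-\xi\|^2\quad\mbox{for all $\xi'$ feasible in (\ref{reg}).}
\end{equation}
In particular, $0$ is the only minimizer at $(a,t,u)=0$. By (\ref{CQ}), as $(a,t,u)\to0$ the minimizers exist, tend to $0$, and have multipliers approaching $\Lambda$. Hence there is $\eta>0$ such that, for $\|a\|,\|t\|,\|u\|<\eta$, problem (\ref{reg}) has a unique minimizer $\xi(a,t,u)$. It belongs to an admissible pair that satisfies the two bounds strictly and lies in the neighborhood given by (N). By (\ref{growth}), $\xi(\cdot,t,u)$ is $1$-Lipschitz. Limits of admissible pairs are admissible, so $\xi(\cdot)$ is continuous.

We claim that $\xi(\cdot,t,u)$ is in fact $1/r$-Lipschitz. The map
$$
\Phi(\xi,t,z)=\big(\nabla_\xi l(\xi,t,z-\Pi(z))+r\xi,\ t,\ g(\xi,t)-\Pi(z)\big)
$$
is locally Lipschitz between spaces of equal dimension. It maps null sets, and the set of its critical points, to null sets. So for almost every $(a,t,u)$, the admissible pair above gives a point where $\Pi$ is differentiable, ${\rm D}\Phi$ is invertible, $[A,-V]$ is consequently onto, and (\ref{N}) holds. Given a direction $\dot a$, solve
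$$
Hd+rd+A^*(e-Ve)=\dot a,\qquad Ad=Ve .
$$
Lemma \ref{lem:curve} produces admissible pairs showing that $\xi(a+\tau\dot a,t,u)=\xi(a,t,u)+\tau d+o(\tau)$. By (\ref{N}) we have $\ip{\dot a}{d}\ge r\|d\|^2$, so $\|d\|\le\|\dot a\|/r$. The claim follows for almost every $(t,u)$ by Fubini's theorem, and then for all $(t,u)$ by continuity.

Choose $\rho\in(0,\delta)$ with $r\rho<\eta/2$. Let $(p,x)\in{\rm gph}\,\XL$ be close to $(0,0)$, with $\|\xi\|<\rho$ and $\|v\|<\eta/2$. Then $\xi=\xi(a,t,u)$ for $a=v+r\xi$. Let $\xi'$ be feasible with $\|\xi'\|\le\rho$, and put $a'=v+r\xi'$. The negative $c(a)$ of the optimal value of (\ref{reg}) is convex in $a$, with gradient $\xi(a,t,u)$. By the claim,
$$
\ip{a'}{\xi'}-\theta(\xi',t)-\tfrac r2\|\xi'\|^2\le c(a')\le c(a)+\ip{\xi}{a'-a}+\tfrac1{2r}\|a'-a\|^2 .
$$
Substituting $c(a)=\ip a\xi-\theta(\xi,t)-\frac r2\|\xi\|^2$ gives $\theta(\xi',t)-\ip v{\xi'}\ge\theta(\xi,t)-\ip v\xi$. Thus $\xi$ is a local minimizer.
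\end{proof}

\subsection{From LGNEs to equilibria}

The local GNEs form a subset of the Lagrangian ones, and one might expect this subset to be stable in some cases where the whole set is not. The next two theorems show that this does not happen.

\begin{theorem}\label{th:cont}
Let the $K_\nu$ be arbitrary closed convex cones, and suppose that (\ref{CQ}) holds. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] There is a continuous function $x(\cdot)$ near $0$ with $x(0)=\bar x$ and $x(p)\in\XN(p)$.
\item[{\rm(b)}] $\XN$ has a continuous single-valued localization at $0$ for $\bar x$.
\item[{\rm(c)}] $\XL$ has a continuous single-valued localization at $0$ for $\bar x$, and {\rm(N)} holds.
\end{itemize}
In this case the two localizations coincide near $0$, so one is Lipschitz continuous there if and only if the other is.
\end{theorem}
\begin{proof}
Proposition \ref{prop:N} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is clear.

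Assume (a). On a small closed ball $W$ about $0$ define $F(p)=\{(x(p),z):\Psi(x(p),z)=p\}$. By (\ref{CQ}), $F$ is upper semicontinuous with nonempty compact convex values. Values at different points are disjoint, and $F(0)=\Xi$.

We follow the classical proof of invariance of domain, using the degree for such mappings \cite{Ma72}. The homotopy $F(p)-F(-\tau p)$, $\tau\in[0,1]$, has no zero on the boundary of $W$, and it is odd for $\tau=1$. By Borsuk's theorem, $F(\cdot)-F(0)$ has odd degree at $0$. For $\zeta\in F(0)$, the mapping $F(\cdot)-\zeta$ is contained in $F(\cdot)-F(0)$ and has the same degree. Therefore $F(W)$ is a neighborhood of $\Xi$.

If $(p,x)\in{\rm gph}\,\XL$ is near $(0,\bar x)$, then $p=\Psi(x,z)$ with $(x,z)$ near $\Xi$. So $(x,z)\in F(p')$ for some $p'\in W$. Applying $\Psi$ gives $p'=p$, and hence $x=x(p)$. Thus the graphs of $\XL$ and $\XN$ both coincide locally with that of $x(\cdot)$, and Proposition \ref{prop:N} gives (N).
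\end{proof}

The Aubin property does not provide a continuous selection, so it needs a different argument.

\begin{theorem}\label{th:aubin}
Let the cones $K_\nu$ be semialgebraic. Then $\SN$ has the Aubin property at $0$ for $(\bar x,\bar y)$ if and only if $\SL$ has the Aubin property at $0$ for $(\bar x,\bar y)$ and {\rm(N)} holds.
\end{theorem}
\begin{proof}
The projection $\Pi$ is semialgebraic and Lipschitz, so $\Psi$ is directionally differentiable. Fusek \cite{Fusek} proved that if a locally Lipschitz, directionally differentiable map of a Euclidean space into itself has an inverse with the Aubin property at a zero, then this zero is isolated. Hence the Aubin property of $\SL$ implies $\Lambda=\{\bar y\}$ and (\ref{CQ}). The ``if'' part now follows from Proposition \ref{prop:N}.

Suppose that $\SN$ has the Aubin property. Let $Z_0=\{(x,z):x\in\XN(\Psi(x,z))\}$ and $Z={\rm cl}\,Z_0$. There are $\kappa>0$, an open ball $\Omega$ about $(\bar x,\bar z)$ and an open set $W\supset\Psi(\Omega)$ such that
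\begin{equation}\label{open}
\forall\,\zeta\in Z\cap\Omega,\ p\in W\quad\exists\,\zeta'\in Z:\quad\Psi(\zeta')=p,\quad\|\zeta'-\zeta\|\le\kappa\|p-\Psi(\zeta)\| .
\end{equation}
For $Z_0$ this restates the Aubin property, and it passes to $Z$ by compactness. If $\Psi|_Z$ is differentiable at $\zeta\in Z\cap\Omega$ with derivative $M$, then (\ref{open}) shows that $M$ maps the tangent cone $T_Z(\zeta)$ onto the whole space. We prove that $\Omega\subset Z$.

Let $m=\dim{\cal Y}$. By semialgebraic stratification \cite{BCR}, there are closed semialgebraic sets $\Sigma_2\subset\Sigma_1\subset{\cal Y}$ with $\dim\Sigma_i\le m-i$ such that $\Pi$ is $C^1$ off $\Sigma_1$, and $\Sigma_1$ is a $C^1$ hypersurface near each point of $\Sigma_1\setminus\Sigma_2$. The graph of ${\rm D}\Pi$ over ${\cal Y}\setminus\Sigma_1$ has a frontier of dimension less than $m$. So the points of $\Sigma_1$ at which ${\rm D}\Pi$ has infinitely many cluster values form a set of dimension at most $m-2$. We add its closure to $\Sigma_2$. At a remaining point of $\Sigma_1$, the cluster set of the bounded function ${\rm D}\Pi$ from either side is finite and connected, hence a single point. Thus $\Pi$ is differentiable there relative to each closed side.

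Call $\zeta=(x,z)\in\Omega$ \emph{smooth} if $z\notin\Sigma_1$, and a \emph{wall point} if $z\in\Sigma_1\setminus\Sigma_2$. At a smooth point $\zeta\in Z$, the derivative ${\rm D}\Psi(\zeta)$ is onto, so $\Psi$ is a local diffeomorphism. By (\ref{open}), $Z$ then contains a neighborhood of $\zeta$. Thus $Z$ is relatively open and closed in the set of smooth points.

Let a wall point $\zeta$ be a limit of smooth points of $Z$. Near $\zeta$, the set $Z$ contains one closed side of the wall, and it either contains or misses the other open side. In the second case $T_Z(\zeta)$ is a half-space, which no square matrix maps onto the whole space. So $Z$ contains a neighborhood of $\zeta$.

The set $\Omega'=\Omega\setminus(\R^n\times\Sigma_2)$ is connected, and we have shown that the closure in $\Omega'$ of the smooth points of $Z$ is open. It is nonempty, because $\Psi(Z\cap\Omega)$ has interior points and $\Psi$ maps null sets to null sets. Hence $\Omega\subset Z$, and (\ref{open}) becomes the Aubin property of $\SL$. In particular, $\Xi=\{(\bar x,\bar z)\}$.

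At every smooth point, ${\rm D}\Psi$ is invertible. This makes each $[A_\nu,-V_\nu]$ onto, since a vector in $\ker A_\nu^*\cap\ker V_\nu$, placed in the $z^\nu$ coordinate, lies in $\ker{\rm D}\Psi$. The necessity part of Proposition \ref{prop:N} gives (\ref{N}) at the smooth points of $Z_0$. These are dense in $\Omega$, so (\ref{closed}) gives (\ref{N}) at all smooth points. Thus (N) holds.
\end{proof}

\section{Semidefinite and second-order cone constrained GNEPs}

From now on, each $K_\nu$ is a product of \emph{equality blocks} $\{0\}$ and \emph{conic blocks}. A conic block is either a cone $\Sym^m_+$ of real positive semidefinite matrices or a second-order cone $\{(h_0,\hat h)\in\R\times\R^m:h_0\ge\|\hat h\|\}$ with $m\ge2$. Inequalities correspond to $\Sym^1_+$.

For two elements $h,k$ of a matrix block, $hk$ is the ordinary matrix product, which is not symmetric in general. In a second-order cone block, choose orthonormal coordinates in a plane containing $\hat h$ and $\hat k$, and identify
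\begin{equation}\label{soc}
(h_0,h_1,h_2)\quad\mbox{with}\quad\begin{pmatrix}h_0+h_1&h_2\\ h_2&h_0-h_1\end{pmatrix}.
\end{equation}
Then $hk$ denotes the product of the two $2\times2$ matrices. It is well defined up to orthogonal similarity. Its trace is $2\ip hk$, and its determinant is $(h_0^2-\|\hat h\|^2)(k_0^2-\|\hat k\|^2)$.

\subsection{Secants of the complementarity set}

\begin{theorem}\label{th:secant}
Let $\Gamma$ be the graph of the normal cone mapping of a conic block.
\begin{itemize}
\item[{\rm(a)}] $(h,k)\in\Gamma-\Gamma$ if and only if $hk$ is similar to a nonnegative diagonal matrix.
\item[{\rm(b)}] $(h,k)\in{\rm cl}(\Gamma-\Gamma)$ if and only if all eigenvalues of $hk$ are real and nonnegative.
\end{itemize}
\end{theorem}
\begin{proof}
Consider first $\Sym^m_+$, so that $\Gamma=\{(A,-B):A,B\succeq0,\ AB=0\}$. We write $(X,Y)$ for $(h,k)$. For invertible $T$, the substitution
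\begin{equation}\label{action}
(X,Y)\mapsto(TXT^{\top},\,T^{-\top}YT^{-1})
\end{equation}
preserves $\Gamma$ and replaces $XY$ by $TXYT^{-1}$. If $XY$ has real spectrum, we may use it to make $XY$ block diagonal, with one block $C_i$ for each distinct eigenvalue. The identities $(XY)X=X(XY)^\top$ and $(XY)^\top Y=Y(XY)$ give $C_iX_{ij}=X_{ij}C_j^\top$ and $C_i^\top Y_{ij}=Y_{ij}C_j$. Hence $X_{ij}=Y_{ij}=0$ for $i\ne j$. We say that the pair \emph{splits}. Block diagonal sums of pairs in $\Gamma-\Gamma$, or in its closure, belong to the corresponding set in the larger dimension.

(a) Let $(X,Y)=(A,-B)-(A',-B')$ with both points in $\Gamma$. Since $AB=A'B'=0$,
$$
XY=(A-A')(B'-B)=AB'+A'B=(A+A')(B+B').
$$
A product $PQ$ of two positive semidefinite matrices is similar to a nonnegative diagonal matrix \cite{HH}. Indeed, let $S=P^{1/2}QP^{1/2}$, and let $\mu$ be the monic polynomial whose simple roots are the distinct positive eigenvalues of $S$. The range of $\mu(S)$ lies in $\ker S\subset\ker QP^{1/2}$. Therefore $\mu(PQ)PQ=P^{1/2}\mu(S)P^{1/2}Q=0$, and $PQ$ is annihilated by a polynomial with simple nonnegative roots.

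Conversely, let $XY$ be similar to a nonnegative diagonal matrix. After splitting, we may assume $XY=\lambda I$ with $\lambda\ge0$. Then $X$ and $Y$ commute, and an orthogonal substitution reduces the claim to scalars $h,k$ with $hk\ge0$. For these, $(h,k)=(h,0)-(0,-k)$ if $h,k\ge0$, and $(h,k)=(0,k)-(-h,0)$ if $h,k\le0$.

(b) The set ${\cal P}$ of pairs whose product has spectrum in $[0,\infty)$ is closed, and it contains $\Gamma-\Gamma$. We prove ${\cal P}\subset{\rm cl}(\Gamma-\Gamma)$ by induction on $m$. The case $m=1$ follows from (a). Let $m\ge2$. If the product has at least two distinct eigenvalues, the pair splits and the induction hypothesis applies. It remains to approximate by such members of ${\cal P}$ a pair whose product has a single eigenvalue $\sigma^2$, $\sigma\ge0$.

If $\sigma=0$ and $X$ is invertible, replace $Y$ by $Y+\tau X^{-1}$ with small $\tau>0$. Argue symmetrically if $Y$ is invertible. We may thus assume that $\sigma>0$ or that both matrices are singular. In either case there are nonzero vectors $a,b$ with
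$$
Xb=\sigma a,\qquad Ya=\sigma b .
$$

\emph{Case 1: $\ip ab\ne0$.} Let $\epsilon$ be the sign of $\ip ab$. For $\tau>0$ put $X_\tau=X+\epsilon\tau aa^\top$ and $Y_\tau=Y+\epsilon\tau bb^\top$. Then
$$
X_\tau Y_\tau=XY+(2\epsilon\tau\sigma+\tau^2\ip ab)\,ab^\top .
$$
Since $a$ is an eigenvector of $XY$, one eigenvalue moves to $(\sigma+\tau|\ip ab|)^2$ and the others stay at $\sigma^2$. This is the required approximation.

\emph{Case 2: $\ip ab=0$.} Choose $c,c'$ with $\ip ca=\ip{c'}b=1$, and put
$$
X_\tau=X+\tau(ac'^\top+c'a^\top),\qquad Y_\tau=Y+\tau(bc^\top+cb^\top).
$$
Then $X_\tau b=(\sigma+\tau)a$ and $Y_\tau a=(\sigma+\tau)b$. So $X_\tau Y_\tau$ preserves the subspaces $\R a\subset b^\perp$, and it acts as $(\sigma+\tau)^2$ on $\R a$ and on $\R^m/b^\perp$. For $q\in b^\perp$ we have $\ip a{Yq}=0$, which gives $X_\tau Y_\tau q-XYq\in\R a$. The eigenvalues of $X_\tau Y_\tau$ are therefore $(\sigma+\tau)^2$, twice, and $\sigma^2$, with multiplicity $m-2$. This settles $m\ge3$.

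For $m=2$, it reduces the problem to a positive double eigenvalue, so that $X$ is invertible. The discriminant $\Delta(Y)=({\rm tr}\,XY)^2-4\det X\det Y$ is a quadratic form in $Y$ that vanishes at the given $Y$. It is positive at $Y_1=qq^\top$ when $\ip q{Xq}\ne0$. Hence $\Delta(Y+\tau Y_1)>0$ for all small nonzero $\tau$ of a suitable sign. Then $X(Y+\tau Y_1)$ has two distinct positive eigenvalues, which completes the induction.

Finally consider a second-order cone. A subspace $\R\times E$, with $E$ a plane, is invariant under the projection, and (\ref{soc}) turns this projection into the one onto $\Sym^2_+$. Two points $(\Pi(z),z-\Pi(z))$ and $(\Pi(z'),z'-\Pi(z'))$ of $\Gamma$ have all their components in one such subspace, and so does any pair $(h,k)$. Both assertions thus follow from the case $\Sym^2_+$. For the ``only if'' part of (b), note that the trace and determinant of $hk$ are continuous in $(h,k)$.
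\end{proof}

For invertible $X$, the approximation in (b) is close to the description by Wang and Jiang \cite{WJ} of the almost simultaneously diagonalizable pairs, applied to $(X^{-1},Y)$.

We now localize Theorem \ref{th:secant}. Each conic block is the cone of squares of a Euclidean Jordan algebra, with product $\circ$. In each block, write the spectral decomposition of the component of $\bar z$ as $\sum_i\lambda_ic_i$ with $\lambda_1\ge\lambda_2\ge\cdots$. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. Every element of the block has an orthogonal Peirce decomposition $h=\sum_{i\le j}h_{ij}$. For matrices, $h_{ij}$ retains the entries $(i,j)$ and $(j,i)$ in an eigenbasis of $\bar z$. For a second-order cone, $h_{11}$ and $h_{22}$ are the components along $c_1$ and $c_2$, and $h_{12}$ is the remainder.

Let $h_\beta$ be the sum of the $h_{ij}$ with $i,j\in\beta$, and put $\lambda^\pm=\max\{\pm\lambda,0\}$. A pair $(h,k)\in{\cal Y}\times{\cal Y}$ is called \emph{compatible} if $h=0$ in the equality blocks and, in every conic block,
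\begin{equation}\label{compat}
\lambda_i^+k_{ij}=\lambda_j^-h_{ij}\quad\mbox{for all }i\le j .
\end{equation}
These linear equations leave $h_\beta$ and $k_\beta$ free.

Let ${\cal T}$ be the \emph{paratingent cone} of ${\rm gph}\,N_K$ at $(\textbf{g}(\bar x),\bar y)$. It consists of all limits of $(\omega_\ell-\omega_\ell')/\tau_\ell$, where $\tau_\ell\downarrow0$ and $\omega_\ell,\omega_\ell'\in{\rm gph}\,N_K$ tend to this point. It is closed, and it is the graph of the strict graphical derivative of $N_K$.

\begin{proposition}\label{prop:para}
A pair $(h,k)$ belongs to ${\cal T}$ if and only if it is compatible and, in every conic block, all eigenvalues of $h_\beta k_\beta$ are real and nonnegative.
\end{proposition}
\begin{proof}
Equality blocks are immediate, so consider a conic block. A scalar function that is smooth near the $\lambda_i$ acts on the eigenvalues of $z$ to give a $C^1$ map near $\bar z$. Its derivative at $\bar z$ multiplies $e_{ij}$ by the divided difference at $\lambda_i,\lambda_j$ \cite{SS08}. Let $\varepsilon>0$ be smaller than every nonzero $|\lambda_i|$, and put
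$$
\varphi(t)=t\,{\bf 1}_{\{t>\varepsilon\}},\qquad\iota(t)={\bf 1}_{\{|t|<\varepsilon\}},\qquad\chi(t)=t\,\iota(t).
$$
For $z$ near $\bar z$,
\begin{equation}\label{split}
\Pi(z)=\varphi(z)+\Pi(\chi(z)),\qquad\chi(\bar z)=0,\qquad{\rm D}\chi(\bar z)e=e_\beta .
\end{equation}
The divided differences of $\varphi$ equal $1$ on $\alpha\times(\alpha\cup\beta)$, equal $\lambda_i/(\lambda_i-\lambda_j)$ on $\alpha\times\gamma$, and vanish for the remaining $i\le j$. Hence (\ref{compat}) is equivalent to
\begin{equation}\label{compat2}
h={\rm D}\varphi(\bar z)(h+k)+h_\beta .
\end{equation}

Let $(h,k)\in{\cal T}$ and $e=h+k$. There are $z_\ell,z_\ell'\to\bar z$ with $(z_\ell-z'_\ell)/\tau_\ell\to e$ and $(\Pi(z_\ell)-\Pi(z_\ell'))/\tau_\ell\to h$. Put $R(z)=\Pi(\chi(z))$. By (\ref{split}), $h={\rm D}\varphi(\bar z)e+X$, where $X=\lim(R(z_\ell)-R(z'_\ell))/\tau_\ell$. We have $\iota(z)\circ R(z)=R(z)$, the map $\iota$ is Lipschitz near $\bar z$, and $R(\bar z)=0$. Taking difference quotients gives $\iota(\bar z)\circ X=X$, that is, $X=X_\beta$. So $X=h_\beta$ and (\ref{compat2}) holds. Moreover, $(h_\beta,k_\beta)=(X,e_\beta-X)$ is a limit of difference quotients of the points $(R(z),\chi(z)-R(z))\in\Gamma$. Theorem \ref{th:secant}(b) gives the eigenvalue condition.

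For the converse, note that the subspace $\{e:e=e_\beta\}$ is invariant under $\Pi$, and it is either zero or the space of a conic block. By Theorem \ref{th:secant}(b) in this subspace and the closedness of ${\cal T}$, we may assume that $h_\beta=\Pi(a)-\Pi(a')$ and $h_\beta+k_\beta=a-a'$ with $a,a'$ in the subspace. Put $e=h+k$ and
$$
z_\tau=\bar z+\tau(e-e_\beta+a),\qquad z'_\tau=\bar z+\tau a' .
$$
Then $z_\tau-z'_\tau=\tau e$. By (\ref{split}), (\ref{compat2}) and the positive homogeneity of $\Pi$, we get $(\Pi(z_\tau)-\Pi(z'_\tau))/\tau\to h$. The same $\tau$ can be used in all blocks, so $(h,k)\in{\cal T}$.
\end{proof}

\subsection{Characterizations of Lipschitz stability}

As in \cite{TZ}, let
$$
\textbf{G}={\rm D}_x\textbf{l}(\bar x,\bar y),\qquad{\cal A}={\rm D}\textbf{g}(\bar x),\qquad{\cal B}={\rm diag}\big({\rm D}_{x^\nu}g_\nu(\bar x)^*\big)_{\nu=1}^N .
$$

\begin{definition}
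Condition {\rm(P)} holds if, for every $(d,k)\ne0$ such that $\textbf{\rm\bf G}d+{\cal B}k=0$ and $(h,k):=({\cal A}d,k)$ is compatible, some player has a conic block in which $h_\beta k_\beta$ has an eigenvalue in $\mathbb C\setminus[0,\infty)$.
\end{definition}

By Proposition \ref{prop:para}, (P) is the implication
\begin{equation}\label{P}
\textbf{G}d+{\cal B}k=0,\quad({\cal A}d,k)\in{\cal T}\ \Longrightarrow\ (d,k)=0 .
\end{equation}
The same proposition shows that $(0,k)\in{\cal T}$ exactly when $k_{ij}=0$ for all $i\in\alpha$, that is, when $k\in{\rm span}\,N_K(\textbf{g}(\bar x))$. The players' constraints are \emph{nondegenerate} if ${\cal B}$ is injective on this span. Thus (P) implies nondegeneracy, and nondegeneracy implies $\Lambda=\{\bar y\}$ and (\ref{CQ}).

\begin{proposition}\label{prop:SR}
$\SL$ has a Lipschitz continuous single-valued localization at $0$ for $(\bar x,\bar y)$ if and only if {\rm(P)} holds.
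\end{proposition}
\begin{proof}
We use the argument of Kummer's inverse function theorem \cite{Kummer}. By invariance of domain, the localization exists if and only if $\|\Psi(\zeta)-\Psi(\zeta')\|\ge c\|\zeta-\zeta'\|$ near $(\bar x,\bar z)$ for some $c>0$. Since $\textbf{l}$ and $\textbf{g}$ are $C^1$, the limits of the quotients $(\zeta-\zeta',\Psi(\zeta)-\Psi(\zeta'))/\tau$, as $\zeta,\zeta'\to(\bar x,\bar z)$ and $\tau\downarrow0$, are exactly the vectors
$$
\big((d,h+k),\ (\textbf{G}d+{\cal B}k,\ {\cal A}d-h)\big),\qquad d\in\R^n,\quad(h,k)\in{\cal T}.
$$
By compactness, the estimate fails for every $c>0$ if and only if (\ref{P}) fails.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let each $K_\nu$ be a product of equality, semidefinite and second-order cone blocks, and let $(\bar x,\bar y)\in\SL(0)$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\SN$ has the Aubin property at $0$ for $(\bar x,\bar y)$.
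\item[{\rm(b)}] $\SN$ has a Lipschitz continuous single-valued localization at $0$ for $(\bar x,\bar y)$.
\item[{\rm(c)}] $\XN$ has the Aubin property at $0$ for $\bar x$, and the constraints are nondegenerate.
\item[{\rm(d)}] Conditions {\rm(P)} and {\rm(N)} hold.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(d). By Theorem \ref{th:aubin}, (N) holds and $\SL$ has the Aubin property. Ma and Sun \cite{MaSun} proved that, for a $C^1$ map $f$ and a $C^2$-cone reducible closed convex set $C$, the Aubin property of $(f+N_C)^{-1}$ implies a Lipschitz continuous single-valued localization. We apply this to
$$
(v,-u)\in(\textbf{l}(x,y),-\textbf{g}(x))+N_{\R^n\times K^\circ}(x,y),
$$
where $\R^n\times K^\circ$ is $C^2$-cone reducible \cite{BS00,BR05}. Proposition \ref{prop:SR} then gives (P).

(d)$\Rightarrow$(b) and (c). Condition (P) gives nondegeneracy. By Propositions \ref{prop:SR} and \ref{prop:N}, $\SL$ has a Lipschitz continuous single-valued localization and coincides locally with $\SN$. Every nearby local GNE has a multiplier near $\bar y$, so $\XN$ is locally the $x$-component of this localization.

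(b)$\Rightarrow$(a) is clear.

(c)$\Rightarrow$(a). Nearby local GNEs have multipliers tending to $\bar y$. It suffices to show that $\|y-y'\|\le C(\|x-x'\|+\|p-p'\|)$ for points of ${\rm gph}\,\SL$ near $(0,\bar x,\bar y)$. If this failed, dividing by $\|y-y'\|$ and passing to a limit would give a unit vector $k$ with $(0,k)\in{\cal T}$ and ${\cal B}k=0$. This contradicts nondegeneracy.
\end{proof}

Condition (N) involves a neighborhood, and Example \ref{ex:N} shows that this cannot be avoided. It becomes a condition at the point if more perturbations are allowed. A \emph{$C^2$ parameterization} replaces $\theta_\nu$ and $g_\nu$ in (\ref{game}) by functions $f_\nu(x;w)$ and $F_\nu(x;w)$ that are $C^2$ in $(x,w)$ and equal $\theta_\nu$ and $g_\nu$ at $w=0$. Here $w$ is a finite-dimensional parameter, and the solution mappings depend on $(w,p)$.

Let ${\cal H}_\nu\subset{\cal Y}_\nu$ be the subspace of all $h$ that vanish in the equality blocks and satisfy $h_{ij}=0$ for $i\in\beta\cup\gamma$, $j\in\gamma$ in the conic blocks. Summing over the conic blocks of player $\nu$, define
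$$
\Upsilon_\nu(h)=\sum_{\rm blocks}\ \sum_{i\in\alpha,\,j\in\gamma}\frac{|\lambda_j|}{\lambda_i}\|h_{ij}\|^2 .
$$
The SSOSC of \cite{BR05,Sun06} for player $\nu$ reads
\begin{equation}\label{SSOSC}
d\ne0,\quad h={\rm D}_{x^\nu}g_\nu(\bar x)d\in{\cal H}_\nu\ \Longrightarrow\ \ip{d}{\nabla^2_{x^\nu x^\nu}l_\nu(\bar x,\bar y^\nu)d}+\Upsilon_\nu(h)>0 .
\end{equation}
A matrix with nonnegative eigenvalues has nonnegative trace, so Proposition \ref{prop:para} gives
\begin{equation}\label{trace}
(h,k)\in{\cal T}\ \Longrightarrow\ h^\nu\in{\cal H}_\nu\ \mbox{ and }\ \ip{h^\nu}{k^\nu}\ge\Upsilon_\nu(h^\nu)\quad\mbox{for all }\nu .
\end{equation}

\begin{theorem}\label{th:robust}
In the setting of Theorem \ref{th:main}, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] For every $C^2$ parameterization, $\SN$ has a Lipschitz continuous single-valued localization at $(w,p)=0$ for $(\bar x,\bar y)$.
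\item[{\rm(b)}] Condition {\rm(P)} holds, and every player satisfies (\ref{SSOSC}).
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{th:main}, (a) implies (P), so we assume (P) throughout. By Proposition \ref{prop:SR}, the KKT system is strongly regular. Robinson's implicit function theorem \cite{Rob80} then gives a Lipschitz continuous single-valued localization of $\SL$ for every $C^2$ parameterization.

(a)$\Rightarrow$(b). Take $f_\nu=\theta_\nu-\frac w2\|x^\nu-\bar x^\nu\|^2$ and $F_\nu=g_\nu$, with $w\in\R$. The localizations of $\SN$ and $\SL$ agree near $0$, and their value at $(w,0)$ is $(\bar x,\bar y)$. Fix a small $w>0$. By Theorem \ref{th:main}, the game with this $w$ satisfies (N).

Let $z_\tau=\bar z+\tau\sum_{i\in\beta}c_i$ in each conic block, with small $\tau>0$. Then $\Pi$ is $C^1$ near $z_\tau$. The divided difference formula shows that ${\rm D}\Pi_{K_\nu}(z^\nu_\tau)$ tends to an operator $V^+$ with range ${\cal H}_\nu$ and with $\ip{V^+e}{e-V^+e}=\Upsilon_\nu(V^+e)$. Its kernel lies in ${\rm span}\,N_{K_\nu}(g_\nu(\bar x))$, so $[{\rm D}_{x^\nu}g_\nu(\bar x),-V^+]$ is onto by nondegeneracy. By (\ref{closed}), the modified game satisfies (\ref{N}) at $(\bar x,z_\tau)$ for small $\tau$. The kernels of $[A_\nu,-V_\nu]$ converge as $\tau\downarrow0$, so the inequality passes to the limit. The quadratic form in (\ref{SSOSC}) is therefore at least $w\|d\|^2$.

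(b)$\Rightarrow$(a). We claim that (\ref{N}) holds for the game with parameter $w$, at all $(w,x,z)$ near $(0,\bar x,\bar z)$ where $\Pi$ is differentiable. Suppose that it fails for some player $\nu$ along a sequence tending to this point.

For one term of the sequence, write $H,A,V$ for the player's operators and $V^\dagger$ for the pseudoinverse of $V$. The expression in (\ref{N}) is the quadratic form $\ip d{Hd}+\ip{Ad}{(V^\dagger-I)Ad}$ on the subspace $\{d:Ad\in{\rm range}\,V\}$. Its least eigenvalue is $-\mu$, with $0<\mu\le\|H\|$. The orthogonal complement of the subspace is $A^*\ker V$. So for an eigenvector $d$ there is $e\in V^\dagger Ad+\ker V$ with
$$
Hd+\mu d+A^*(e-Ve)=0,\qquad Ad=Ve .
$$
Normalize $(d,e)$ and pass to a subsequential limit. Each pair $(Ve,e-Ve)$ is tangent to ${\rm gph}\,N_{K_\nu}$ at the corresponding point, so the limit $(h,k)$, extended by zero for the other players, lies in ${\cal T}$. With $H$ and $A$ now evaluated at the reference point, we obtain $\mu\ge0$ and $(d,k)\ne0$ with $h=Ad$ and $Hd+\mu d+A^*k=0$. By (\ref{trace}),
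$$
0=\ip d{Hd}+\mu\|d\|^2+\ip hk\ge\ip d{Hd}+\Upsilon_\nu(h).
$$
Then (\ref{SSOSC}) gives $d=0$, and nondegeneracy gives $k=0$. This contradiction proves the claim.

Every nearby LGNE of a nearby game thus has a unique multiplier and satisfies (N). By Proposition \ref{prop:N}, applied at that point, it is a local GNE. Hence $\SN$ coincides locally with $\SL$.
\end{proof}

For a semidefinite program with nondegenerate constraints, (\ref{SSOSC}) characterizes full stability of a local minimizer \cite{MNR}. Theorem \ref{th:robust} thus identifies (P) as the exact condition that must be added to the stability of the individual players.

\begin{example}\label{ex:N}\rm
(i) Take two unconstrained scalar players with $\theta_1=x_1x_2+cx_1^4$ and $\theta_2=-x_1x_2$. At the origin, (P) holds for every $c$, and (N) holds exactly when $c\ge0$. So second derivatives at the point do not decide the properties in Theorem \ref{th:main}. For $c\ge0$ these properties hold although both players violate (\ref{SSOSC}).

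(ii) Let player 1 choose $a\in\R^2_+$ with cost $\frac12\|a\|^2+2a_1a_2-2(a_1b_2+a_2b_1)$. Let player 2 choose $b\in\R^2$ with cost $\frac12\|b-a\|^2$. The origin is an equilibrium at which both costs grow quadratically. Eliminating $b$ reduces the KKT system to a projection onto a translate of $\R^2_+$, so $\SL$ is single-valued and Lipschitz continuous. For $v^1=(\tau,\tau)$ with $\tau>0$ and the other perturbations zero, the only LGNE has $a=b=(\tau,\tau)$. This is a saddle point for player 1, so there is no local GNE at all.
\end{example}

\section{Linear-quadratic and classical Nash equilibrium problems}

Suppose first that each $\theta_\nu$ is quadratic and convex in $x^\nu$, and that each $g_\nu$ is affine. Then $\textbf{G}$, ${\cal A}$ and ${\cal B}$ are constant. Call $(d,k)$ a \emph{homogeneous solution} if $\textbf{G}d+{\cal B}k=0$ and $h={\cal A}d$ vanishes in the equality blocks.

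\begin{theorem}\label{th:LQ}
Consider such a game, with the cones of Section 3.
\begin{itemize}
\item[{\rm(a)}] $\SL(p)$ is a singleton for every $p$ if and only if every nonzero homogeneous solution has a conic block in which $hk$ is not similar to a nonnegative diagonal matrix. In this case the game has exactly one generalized Nash equilibrium for every $p$.
\item[{\rm(b)}] $\SL$ is single-valued and Lipschitz continuous on the whole space if and only if every nonzero homogeneous solution has a conic block in which $hk$ has an eigenvalue in $\mathbb C\setminus[0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Gamma={\rm gph}\,N_K$. The differences $(\zeta-\zeta',\Psi(\zeta)-\Psi(\zeta'))$ are exactly the vectors
$$
\big((d,h+k),\ (\textbf{G}d+{\cal B}k,\ {\cal A}d-h)\big),\qquad d\in\R^n,\quad(h,k)\in\Gamma-\Gamma .
$$
By Theorem \ref{th:secant}(a), the condition in (a) says that $\Psi$ is injective. By Theorem \ref{th:secant}(b) and compactness, the condition in (b) says that $\|\Psi(\zeta)-\Psi(\zeta')\|\ge c\|\zeta-\zeta'\|$ everywhere, for some $c>0$.

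The map $\Psi-\Psi(0)$ is positively homogeneous. If it is injective, invariance of domain shows that its range is an open cone containing $0$, which is the whole space. This proves both equivalences.

Under the condition in (a), ${\cal B}$ is injective, as one sees by taking $d=0$. So the basic constraint qualification holds at all feasible points. By convexity, the equilibria are then exactly the $x$-components of the LGNEs.
\end{proof}

The proof of the two equivalences uses only the linearity of $\textbf{G}$, ${\cal A}$ and ${\cal B}$. Taking $\textbf{G}=L$ and ${\cal A}={\cal B}=I$ gives the following result.

\begin{corollary}\label{cor:LCP}
Let $L:\Sym^m\to\Sym^m$ be linear. For $Q\in\Sym^m$, consider the problem
$$
X\succeq0,\qquad L(X)+Q\succeq0,\qquad\ip X{L(X)+Q}=0 .
$$
\begin{itemize}
\item[{\rm(a)}] It has exactly one solution for every $Q$ if and only if there is no $X\ne0$ for which $XL(X)$ is similar to a nonpositive diagonal matrix.
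\item[{\rm(b)}] Its solution map is single-valued and Lipschitz continuous on $\Sym^m$ if and only if there is no $X\ne0$ for which all eigenvalues of $XL(X)$ are real and nonpositive.
\end{itemize}
\end{corollary}

For the nonnegative orthant, both conditions reduce to the definition of a P-matrix by sign reversal \cite{FP}. The P-property of \cite{GS00} excludes only those $X$ for which $XL(X)$ is \emph{orthogonally} similar to a nonpositive diagonal matrix.

We turn to classical Nash problems, in which $g_\nu$ depends only on $x^\nu$. The data may again be nonlinear. Using only the trace of $h_\beta k_\beta$ gives a simple sufficient condition, which requires just one suitable player for each direction.

\begin{corollary}\label{cor:classical}
Consider a classical Nash problem in the setting of Theorem \ref{th:main}, with nondegenerate constraints. Suppose that
\begin{equation}\label{max}
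\max_{1\le\nu\le N}\big\{\ip{d^\nu}{(\textbf{\rm\bf G}d)^\nu}+\Upsilon_\nu(h^\nu)\big\}>0
\end{equation}
for every $d\ne0$ such that $h^\nu={\rm D}g_\nu(\bar x^\nu)d^\nu\in{\cal H}_\nu$ for all $\nu$. Then both statements of Theorem \ref{th:robust} hold.
\end{corollary}
\begin{proof}
Directions with a single nonzero component give (\ref{SSOSC}). If $(d,k)$ satisfies the premise of (\ref{P}), then (\ref{trace}) gives $\ip{d^\nu}{(\textbf{G}d)^\nu}=-\ip{h^\nu}{k^\nu}\le-\Upsilon_\nu(h^\nu)$ for all $\nu$. So $d=0$, and nondegeneracy gives $k=0$.
\end{proof}

\begin{remark}\rm
Positivity on the critical cone alone, as assumed in \cite[Propositions 3.2 and 4.2]{TZ}, is not sufficient for a single-valued localization. The cost $\frac12\|a\|^2+2a_1a_2$ on $\R^2_+$ has this property at $0$. For $v=(\tau,\tau)$ with $\tau>0$, it has the three KKT points $(\tau,0)$, $(0,\tau)$ and $(\tau/3,\tau/3)$.
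\end{remark}

The last example shows that (P) can be checked by hand in cases where (\ref{max}) fails.

\begin{example}\rm
Let $L(X)=CXC^\top$, where $C+C^\top\succ0$. Player 1 chooses $X\in\Sym^m_+$ with cost $\frac12\|X\|^2+\ip X{L(W)-W}$. Player 2 chooses $W\in\Sym^m$ with cost $\frac12\|W-X\|^2$. The homogeneous solutions are given by $d=(h,h)$ and $k=-L(h)$.

Let $h\ne0$. In an eigenbasis write $h={\rm diag}(D,0)$ with $D$ invertible, and let $C_1$ be the corresponding principal block of $C$. Every eigenvalue of the invertible matrix $DC_1DC_1^\top$ is an eigenvalue of $hL(h)$. Suppose that $DC_1DC_1^\top a=-\tau^2a$ with $\tau>0$ and $a\ne0$, and put $b=DC_1^\top a/\tau$. Then $C_1^\top a=\tau D^{-1}b$ and $C_1b=-\tau D^{-1}a$. This gives $\ip a{C_1a}+\ip b{C_1b}=0$, which is impossible. So $hL(h)$ has an eigenvalue outside $(-\infty,0]$.

By Theorem \ref{th:LQ}, the equilibrium is unique and globally Lipschitz continuous. Unique solvability for this $L$ is known \cite{GSR}; the criterion also gives Lipschitz continuity.

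Now let $m=2q$, $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $C=I+2J$. If $hJ=-Jh$, then $\ip h{L(h)}=-3\|h\|^2$. These $h$ form a subspace of dimension $q(q+1)$, more than half the dimension of $\Sym^m$. For $d=(h,h)$, the two terms in (\ref{max}) at the origin are $-3\|h\|^2$ and $0$. Thus no nonnegative weighting of the players' quadratic forms detects this stability.
\end{example}

\section{Conclusions}

We have characterized the stability of local generalized Nash equilibria by the stability of LGNEs together with the second-order condition (N). This holds for continuous selections and localizations with arbitrary closed convex cones under the basic constraint qualification, and for the Aubin property of equilibrium--multiplier pairs with semialgebraic cones. For semidefinite and second-order cone constraints, Lipschitz stability of the LGNEs is the eigenvalue condition (P). The description of secants behind (P) also decides global unique solvability of the KKT systems of linear-quadratic games.

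Several questions remain. The proof of Theorem \ref{th:aubin} uses a stratification, and we do not know whether the theorem holds for every closed convex cone. Theorem \ref{th:main} characterizes the Aubin property of $\XN$ only under nondegeneracy. Finally, (P) is explicit for each direction, but we give no efficient procedure for checking it over all directions. It would be useful to identify classes of games for which such a procedure exists.

\end{document}
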